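# A Reduced Half Thresholding Algorithm for the $L_{1/2}$ Regularized Problem with Dimension-Free Complexity Exponent Below Two

Claude

*Autonomous unpublished manuscript*

**Abstract** Wu, Sun and Li showed that their Barzilai–Borwein-like half thresholding algorithm reaches an $\varepsilon$ scaled first-order stationary point of the $L_{1/2}$ regularized problem in $O(\varepsilon^{-2})$ iterations if the loss is bounded below and has a Lipschitz gradient. Under the same assumptions, we give an algorithm that finds such a point, with objective value at most the initial one, in $O(\varepsilon^{-2+4/(d+1)})$ function and gradient evaluations when $d\ge2$, and in $O(\log(1/\varepsilon))$ when $d\le1$. Here $d=\lfloor\frac89\Delta L_f^{1/3}\rho^{-4/3}\rfloor$, where $L_f$ is the Lipschitz constant, $\rho$ is the regularization parameter and $\Delta$ bounds the gap between the initial objective value and the lower bound of the loss. Neither the exponent nor the constant depends on the number of variables. Except at the jumps of $d$, the problem is equivalent to a smooth problem in $d$ variables with a bounded level set. It follows from a lower bound for that problem that the optimal exponent is $2-\Theta(1/d)$ as $d\to\infty$, even for randomized algorithms. All bounds concern $\varepsilon\to0$ with $L_f,\rho,\Delta$ fixed.

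**Keywords** $L_{1/2}$ regularized problem · Half thresholding · Worst-case complexity · Lower bounds

**Mathematics Subject Classification** 90C26 · 90C60 · 65K05

## 1 Introduction

This paper concerns the worst-case complexity of the $L_{1/2}$ regularized problem

$$\min_{x\in R^n}F(x)\triangleq f(x)+\rho\|x\|_{1/2}^{1/2},\qquad \|x\|_{1/2}^{1/2}=\sum_{i=1}^n|x_i|^{1/2},\tag{1.1}$$

with $\rho>0$. Our only assumptions on $f$ and on the initial point $x^0$ are

$$f(x)\ge L_{\rm low},\qquad\|\nabla f(x)-\nabla f(y)\|\le L_f\|x-y\|,\qquad F(x^0)-L_{\rm low}\le\Delta\tag{1.2}$$

for all $x,y\in R^n$, where $\|\cdot\|$ is the Euclidean norm and $L_f,\Delta>0$. As in [14], stationarity is measured by the vector $\Psi(x)$ whose components are the medians

$$\Psi_i(x)={\rm mid}\{2|x_i|^{1/2}\nabla_if(x)-\rho,\ x_i,\ 2|x_i|^{1/2}\nabla_if(x)+\rho\}.$$

Since $\Psi(0)=0$ for every $f$, the meaningful task is to find $x$ with

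$$\|\Psi(x)\|\le\varepsilon\qquad\text{and}\qquad F(x)\le F(x^0).\tag{1.3}$$

A standard tool for (1.1) is the half thresholding step

$$x^+\in\arg\min_{y\in R^n}\ \nabla f(x)^T(y-x)+\frac\lambda2\|y-x\|^2+\rho\|y\|_{1/2}^{1/2},\tag{1.4}$$

for which Xu et al. [16] gave a closed form. Wu, Sun and Li [14] combined it with the Barzilai–Borwein steplength and a nonmonotone line search. For the resulting algorithm, BBIHTA, they proved an $O(\varepsilon^{-2})$ iteration bound [14, Theorem 4.1]. Bian et al. [2] obtained the same order for a first-order interior point method.

The faster rates known to us require more than (1.2). The bounds $O(\varepsilon^{-3/2})$ and better in [2,6] use higher derivatives. The convergence rates in [3,9,11,15] rest on the Kurdyka–Łojasiewicz property, on a particular loss, or on conditions at the limit point. For $\rho=0$ the order $\varepsilon^{-2}$ cannot be improved [5], and by [17] the exponent two is already needed on $R^6$.

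Smaller exponents are known for smooth functions on a cube of fixed dimension $n$. Vavasis [13] obtained $2n/(n+2)$. The cut-and-flow method of Bubeck and Mikulincer [4] attains $2(n-1)/(n+1)$, and Hollender and Zampetakis [8] settled the case $n=2$. See [17,18] for recent work on randomized algorithms. These upper bounds deteriorate as $n$ grows, whereas $n$ is typically large in (1.1).

We show that for (1.1) the role of the dimension is played by

$$d=\Big\lfloor\frac{8\kappa}9\Big\rfloor,\qquad\text{where}\quad\kappa=\Delta L_f^{1/3}\rho^{-4/3}.\tag{1.5}$$

We propose a reduced half thresholding algorithm (RHTA) that solves (1.3) through a bounded number of smooth problems in at most $d$ variables. It needs $O(\varepsilon^{-2+4/(d+1)})$ evaluations of $(f,\nabla f)$ if $d\ge2$, and $O(\log(1/\varepsilon))$ if $d\le1$, uniformly in $n$. To our knowledge this is the first bound under (1.2) alone that is independent of $n$ and has exponent below two. A converse reduction shows that the factor $8/9$ in (1.5) is exact. For $d\ge6$ we prove that no algorithm has an exponent below $2-72/(d+31)$. We also show that the exponent of BBIHTA itself equals two when $L_f$ and $\Delta$ are large enough and its line search constant is at most its first trial value of $\lambda$.

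Several ingredients come from earlier work. Bounds on the size and number of nonzero entries go back to Chen et al. [7] and Lu [10]; see also [14, Theorem 3.3]. Thresholding is alternated with a solver on the support in [15], and our smooth solver is that of [4]. The lower bound uses the hidden valley idea of [13] and a chain argument in the style of [5]. We claim no improvement of the fixed-dimension theory itself.

Section 2 collects the basic estimates and states the algorithm, and Sect. 3 bounds its complexity. Section 4 contains the converse reduction and the lower bound for BBIHTA. Section 5 gives the lower bound for arbitrary algorithms.

## 2 Preliminaries and the Algorithm

Put $a=(\rho/L_f)^{2/3}$ and replace $f(x)$ by $(f(ax)-L_{\rm low})/(\rho\sqrt a)$. This multiplies each argument of the median in $\Psi_i$ by $1/a$ or $1/\rho$, so it changes $\|\Psi\|$ by a factor between these two numbers. Unless stated otherwise, we may therefore assume

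$$L_f=\rho=1,\qquad f\ge0,\qquad F(x^0)\le\kappa.$$

For $x_i\ne0$, inspection of the median gives

$$\min\{|x_i|,\ 2|x_i|^{1/2}|\nabla_iF(x)|\}\le|\Psi_i(x)|\le2|x_i|^{1/2}|\nabla_iF(x)|,\tag{2.1}$$

while $\Psi_i(x)=0$ for $x_i=0$.

Since $\kappa<9(d+1)/8$, we can fix $\delta\in(0,1]$, depending only on $\kappa$, such that $\lambda=1+\delta$ satisfies

$$\tfrac12\big(\sqrt{2\kappa}+3\delta\big)^2<(d+1)\big(\lambda^{-1/3}+\tfrac18\lambda^{2/3}\big).\tag{2.2}$$

The next lemma explains the number $9/8$. Near a fixed point of (1.4), each nonzero entry contributes to the regularizer and also forces a contribution to the loss.

**Lemma 2.1** *Let $F(x)\le\kappa$ and let $x^+$ be given by (1.4) with $\lambda=1+\delta$. Then*

(i) $F(x^+)\le F(x)-\frac\delta2\|x^+-x\|^2$;

(ii) *every nonzero entry of $x^+$ has modulus at least $\lambda^{-2/3}>1/2$;*

(iii) *if $\|x^+-x\|\le\delta$, then $x^+$ has at most $d$ nonzero entries.*

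*Proof* For (i), compare $y=x^+$ with $y=x$ in (1.4) and use the Lipschitz continuity of $\nabla f$.

An entry $t$ of $x^+$ minimizes $\frac\lambda2(t-y)^2+|t|^{1/2}$ for some $y\in R$. Suppose $t>0$; the case $t<0$ is symmetric. Then $\lambda y=\lambda t+1/(2\sqrt t)$. Comparison with the value at zero gives $\frac\lambda2t^2-\lambda ty+\sqrt t\le0$, that is, $\sqrt t\le\lambda t^2$. This proves (ii).

Let $S$ be the support of $x^+$. For $i\in S$, optimality in (1.4) gives

$$-\frac{{\rm sgn}(x_i^+)}{2|x_i^+|^{1/2}}=\nabla_if(x)+\lambda(x_i^+-x_i).$$

Moreover $0\le f(x^+-\nabla f(x^+))\le f(x^+)-\frac12\|\nabla f(x^+)\|^2$. If $\|x^+-x\|\le\delta$, it follows that

$$\Big(\sum_{i\in S}\frac1{4|x_i^+|}\Big)^{1/2}\le\|\nabla f(x^+)\|+(1+\lambda)\delta\le\sqrt{2f(x^+)}+3\delta.$$

As $f(x^+)\le F(x^+)\le\kappa$, we obtain

$$\sum_{i\in S}\Big(|x_i^+|^{1/2}+\frac1{8|x_i^+|}\Big)\le F(x^+)+3\delta\sqrt{2\kappa}+\tfrac92\delta^2\le\tfrac12\big(\sqrt{2\kappa}+3\delta\big)^2.$$

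The function $\sqrt t+1/(8t)$ increases on $[1/2,\infty)$. By (ii), each summand is thus at least $\lambda^{-1/3}+\lambda^{2/3}/8$, and (2.2) yields $|S|\le d$. □

On the support we replace the square root by the smooth majorant

$$p(t)=\begin{cases}\sqrt t,&t\ge1/4,\\4t^2-t+1/2,&t<1/4.\end{cases}$$

Its derivative is $8$-Lipschitz. On $[0,1/4]$ we have $p(t)-\sqrt t=(\sqrt t-\frac12)^2+4(t-\frac14)^2$, and for $t<0$ we have $p(t)-|t|^{1/2}\ge\frac14$. Hence

$$p(t)\ge|t|^{1/2}\ \text{ for all }t,\qquad p(t)\ge|t|^{1/2}+\tfrac1{16}\ \text{ for }t\le\tfrac18.\tag{2.3}$$

Given $x$ with support $S$, define $E:R^S\to R^n$ by $(Ev)_i={\rm sgn}(x_i)v_i$ for $i\in S$ and $(Ev)_i=0$ otherwise. Put

$$G(v)=f(Ev)+\sum_{i\in S}p(v_i).\tag{2.4}$$

Then $G(v)\ge F(Ev)$, and $\nabla G$ is $9$-Lipschitz.

**Algorithm 2.1** (Reduced Half Thresholding Algorithm, RHTA) Given $x^0$ and $\varepsilon>0$, choose $\delta$ by (2.2) and set $x:=x^0$.

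*Step 1.* Repeat the update $x:=x^+$ of (1.4), with $\lambda=1+\delta$, until an update of length at most $\delta$ has been made. If $x=0$, return $x$.

*Step 2.* Form $E$ and $G$ at $x$. Find $v$ with $G(v)\le F(x)$ and $\|\nabla G(v)\|\le\varepsilon/(2\kappa)$. Set $x:=Ev$.

*Step 3.* If $\min_iv_i\ge1/4$, return $x$. Otherwise go to Step 1.

Step 2 is an instance of the following problem.

**Definition 2.1** Let $\mathcal G_d$ be the class of functions $g:R^D\to R$, $D\le d$, such that $\nabla g$ is $1$-Lipschitz, $g(0)=0$, and $\{g\le0\}$ lies in the closed unit ball. The *smooth problem* with tolerance $\varepsilon$ is to find $y$ with $g(y)\le0$ and $\|\nabla g(y)\|\le\varepsilon$.

**Proposition 2.1** *Algorithm 2.1 returns a point satisfying (1.3). It executes Step 2 at most $1+128\kappa/\delta$ times and makes at most $1+128\kappa/\delta+2\kappa/\delta^3$ thresholding updates. Each execution of Step 2 is a smooth problem in $\mathcal G_d$ with tolerance $\varepsilon/(36\kappa^3)$.*

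*Proof* No step increases $F$. On entry to Step 2, Lemma 2.1 gives $|S|\le d$ and $G(v^0)=F(x)$, where $v^0=(|x_i|)_{i\in S}$. If $G(v)\le G(v^0)$, then $\sum_i|v_i|^{1/2}\le\kappa$ and so $\|v\|\le\kappa^2$. Therefore

$$g(y)=\frac{G(v^0+2\kappa^2y)-G(v^0)}{36\kappa^4}$$

belongs to $\mathcal G_d$. Since $\nabla G=18\kappa^2\nabla g$, the last assertion follows.

If the algorithm returns in Step 1, then $\Psi(x)=0$. If it returns in Step 3, then $|\nabla_iF(x)|=|\nabla_iG(v)|$ on $S$, and (2.1) gives $\|\Psi(x)\|\le2\kappa\|\nabla G(v)\|\le\varepsilon$.

Suppose that the test in Step 3 fails. If some $v_i\le1/8$, then Step 2 has lowered $F$ by at least $1/16$, by (2.3). Otherwise some $v_i$ lies in $(1/8,1/4)$. By Lemma 2.1, the next update moves this entry by at least $1/8$ and lowers $F$ by at least $\delta/128$. Since $0\le F\le\kappa$ along the run, the test fails at most $128\kappa/\delta$ times. Finally, each pass through Step 1 contains one update of length at most $\delta$, and every other update lowers $F$ by at least $\delta^3/2$. □

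## 3 Complexity of the RHTA Algorithm

We carry out Step 2 by the cut-and-flow method [4]. We include its analysis because we need the inequality $g(y)\le0$. Adapting the mesh to the current box also avoids a logarithmic factor when $d\ge2$.

**Lemma 3.1** *For $\varepsilon\in(0,1/2)$, the smooth problem in $\mathcal G_d$ can be solved deterministically with $O(\varepsilon^{-2(d-1)/(d+1)})$ evaluations of $(g,\nabla g)$ if $d\ge2$, and with $O(\log(1/\varepsilon))$ if $d=1$. The constants depend only on $d$.*

*Proof* Let $g$ have $D\le d$ variables. We maintain a box $X$ and a point $y\in X$ such that

$$g(y)\le0\qquad\text{and}\qquad g(y)<\min_{\partial X}g,\tag{3.1}$$

starting from $X=[-2,2]^D$ and $y=0$. By (3.1), $X$ contains a zero of $\nabla g$. Hence $y$ is a solution once $r={\rm diam}\,X\le\varepsilon$. A gradient step $y:=y-\nabla g(y)$ lowers $g$ by at least $\frac12\|\nabla g(y)\|^2$. It preserves (3.1), because $g\le g(y)$ on the segment traversed, which therefore cannot meet $\partial X$.

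Suppose $r>\varepsilon$. Let $Y$ be the cross-section of $X$ that bisects a longest edge, and put $h=(r^{D-1}\varepsilon^2)^{1/(D+1)}\in[\varepsilon,r]$. Evaluate $g$ on a product grid in $Y$ that has mesh at most $h$, contains the vertices of $Y$, and has $O((r/h)^{D-1})$ points. Rounding a minimizer of $g$ on $Y$ to the nearest grid point changes only coordinates in which the partial derivative vanishes. So the best grid value is at most $\min_Yg+Dh^2/8$.

Replace $y$ by the best grid point if this lowers $g$. Then take $\lceil Dh^2/\varepsilon^2\rceil$ gradient steps, stopping if $\|\nabla g(y)\|\le\varepsilon$. If we do not stop, then $g(y)<\min_Yg$ afterwards, and (3.1) holds for the half of $X$ containing $y$.

This round costs

$$O\big((r/h)^{D-1}+h^2/\varepsilon^2\big)=O\big((r/\varepsilon)^{2(D-1)/(D+1)}\big)$$

evaluations, and $r$ is halved every $D$ rounds. Summing over the rounds proves the lemma. □

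Proposition 2.1 and Lemma 3.1 give our main upper bound.

**Theorem 3.1** *Assume (1.2), let $d$ be given by (1.5), and let $\varepsilon\in(0,1/2)$. Algorithm 2.1, with Step 2 carried out as in Lemma 3.1, finds a point satisfying (1.3). The number of evaluations of $(f,\nabla f)$ is at most*

$$C\quad(d=0),\qquad C\log(1/\varepsilon)\quad(d=1),\qquad C\varepsilon^{-2+4/(d+1)}\quad(d\ge2),$$

*where $C$ depends only on $L_f$, $\rho$ and $\Delta$.*

*Proof* A thresholding update and an evaluation of $(G,\nabla G)$ each cost one evaluation of $(f,\nabla f)$. If $d=0$, the algorithm returns in Step 1 by Lemma 2.1(iii). Otherwise apply Lemma 3.1 to each of the boundedly many smooth problems in Proposition 2.1. □

*Remark 3.1* The algorithm uses $L_f$ and $\Delta$, but the same order can be reached without knowing them. Enumerate the pairs $(L',\Delta')$ of positive rationals and run one copy of the algorithm for each. Give the $j$th copy a fraction $2^{-j}$ of the evaluations, and accept an output only after checking (1.3). Some pair with $L'\ge L_f$ and $\Delta'\ge\Delta$ has the same $d$, so only the constant changes. One can likewise alternate evaluations with BBIHTA and lose at most a factor two against it.

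## 4 Sharpness of the Reduction and of the BBIHTA Bound

Fix $L_f,\rho,\Delta$. Let $Q(\varepsilon)$ be the least number of evaluations of $(f,\nabla f)$ with which some algorithm solves (1.3) for all $n$ and all instances satisfying (1.2). Let $P_d(\varepsilon)$ be the corresponding number for the smooth problem in $\mathcal G_d$, with $P_0=0$. The statements on $Q$ and $P_d$ below hold for deterministic algorithms, and also for randomized algorithms that succeed with probability at least $1/2$ on each instance.

We shall use the following identity for $t\ge0$ and $s>0$:

$$\frac\ell2(t-s)^2+\sqrt t-\sqrt s-\frac{t-s}{2\sqrt s}=\frac{(\sqrt t-\sqrt s)^2}2\Big(\ell(\sqrt t+\sqrt s)^2-\frac1{\sqrt s}\Big).\tag{4.1}$$

**Lemma 4.1** *Let $0<\ell\le1$, $\ell^{-2/3}\le a<b$ and $H=\sqrt b+1/(8\ell b)$. There is $f_0:R\to[0,\infty)$ with $\ell$-Lipschitz derivative such that $f_0(t)+|t|^{1/2}\ge H$ for all $t$, with equality on $[a,b]$.*

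*Proof* Let $s$ be the point of $[a,b]$ nearest to $t$, and set

$$f_0(t)=H-\sqrt s-\frac{t-s}{2\sqrt s}+\frac\ell2(t-s)^2.$$

Then $f_0$ is $C^1$ with $0\le f_0''\le\ell$ away from $a$ and $b$. Its minimum is $0$, attained at $b+1/(2\ell\sqrt b)$. For $t\ge0$ the inequality follows from (4.1), since $\ell s^{3/2}\ge1$. For $t<0$ we have $f_0(t)\ge f_0(0)\ge H$. □

**Theorem 4.1** *There are $c,C>0$, depending only on $L_f,\rho,\Delta$, such that for all sufficiently small $\varepsilon$:*

(i) $Q(\varepsilon)\le C(1+P_d(c\varepsilon))$;

(ii) *$Q(\varepsilon)\ge P_k(C\varepsilon)$ for every integer $k$ with $0\le k<8\kappa/9$.*

*In particular, (ii) holds with $k=d$ unless $8\kappa/9$ is an integer.*

*Proof* Part (i) follows from Proposition 2.1. In the randomized case we check the answer to each smooth problem and repeat the solver a bounded number of times, so that all calls succeed with probability at least $1/2$.

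For (ii), let $k\ge1$. Choose $\ell<1$ and $r>0$ so that Lemma 4.1, with $a=\ell^{-2/3}$ and $b=a+2r$, gives $kH<\kappa$. This is possible because $H\to9/8$ as $\ell\to1$ and $r\to0$.

Let $g\in\mathcal G_k$ have $D$ variables. It has a global minimizer in the unit ball. Hence $g\ge-1/2$, and $g,\nabla g$ are bounded by absolute constants on the ball of radius $3$. Take a fixed smooth radial cutoff $\chi$ with values in $[0,1]$, equal to $1$ for $\|y\|\le2$ and to $0$ for $\|y\|\ge3$. The function $\hat g=\chi g+1-\chi$ is at least $-1/2$ and is positive outside the unit ball. Its gradient has an absolute Lipschitz constant. Put $x^0=(a+r,\dots,a+r)^T\in R^D$ and

$$f(x)=\sum_{i=1}^Df_0(x_i)+\omega\Big(\hat g\Big(\frac{x-x^0}r\Big)+\frac12\Big).$$

For a small $\omega>0$ independent of $g$, we have $f\ge0$, $\nabla f$ is $1$-Lipschitz, and $F(x^0)=DH+\omega/2\le\kappa$. An evaluation of $(f,\nabla f)$ costs one evaluation of $(g,\nabla g)$.

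Let $x$ satisfy (1.3) with $\varepsilon<1$, and put $y=(x-x^0)/r$. Lemma 4.1 and $F(x)\le F(x^0)$ give $\hat g(y)\le0$. Thus $\|y\|\le1$, $g(y)\le0$ and $x\in[a,b]^D$, where $\nabla F(x)=(\omega/r)\nabla g(y)$. Since all $x_i>1$, (2.1) yields $\|\nabla g(y)\|\le r\varepsilon/\omega$. □

We next show that Theorem 3.1 cannot be obtained by a better analysis of BBIHTA. That algorithm [14, Algorithm 2.1] applies (1.4) with a trial value of $\lambda$, which is a given $\bar\lambda$ at the first iteration. With $s^k=x^{k+1}-x^k$, the next trial value is the quotient

$$(s^k)^T\big(\nabla f(x^{k+1})-\nabla f(x^k)\big)/\|s^k\|^2,\tag{4.2}$$

projected onto an interval containing $\bar\lambda$. Its line search, with constant $\gamma>0$, accepts the trial value whenever $F(x^{k+1})\le F(x^k)-\gamma\|s^k\|^2$.

We use two classical facts. By Assouad's theorem [1], there are $n_0$, $C_*\ge1$ and $\Gamma:R\to R^{n_0}$ with $\Gamma(0)=0$ and

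$$|s-t|^{1/2}\le\|\Gamma(s)-\Gamma(t)\|\le C_*|s-t|^{1/2}.$$

Next, suppose that finitely many data $(x^k,g_k,p^k)$ satisfy, for all $k,l$,

$$|g_k-g_l-(p^l)^T(x^k-x^l)|\le M\|x^k-x^l\|^2,\quad\|p^k-p^l\|\le M\|x^k-x^l\|,\quad|g_k|,\|p^k\|\le M.\tag{4.3}$$

By Whitney's extension theorem [12, Chap. VI], there is then a function $g$ with $g(x^k)=g_k$ and $\nabla g(x^k)=p^k$, for which $\sup|g|$ and the Lipschitz constant of $\nabla g$ are at most $M$ times a constant depending only on the dimension.

**Theorem 4.2** *There is an absolute constant $C_0$ with the following property. Let $\gamma\le\bar\lambda$, $L_f\ge C_0\bar\lambda$ and $\Delta\ge C_0\rho^{4/3}\bar\lambda^{-1/3}$. For each sufficiently small $\varepsilon$ there is an instance satisfying (1.2), with $n\le C_0$, on which the first $c\varepsilon^{-2}$ iterates of BBIHTA all satisfy $\|\Psi(x^k)\|>\varepsilon$ and $F(x^k)>\min F+\varepsilon$. Here $c>0$ depends only on $\rho$ and $\bar\lambda$.*

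*Proof* Rescale as in Sect. 2, with $\bar\lambda$ in place of $L_f$, so that $\bar\lambda=\rho=1$ and $\gamma\le1$. For an integer $T\ge1$, let $h=1/(C_*\sqrt{2T+1})$ and

$$x^k=(5,\dots,5)^T+h\big(\Gamma(\lceil k/2\rceil),\Gamma(\lfloor k/2\rfloor)\big)\in[4,6]^{2n_0},\qquad0\le k\le2T+1.$$

Then $h^2|k-l|\le\|x^k-x^l\|^2\le C_*^2h^2|k-l|$, and consecutive steps $s^k,s^{k+1}$ change different blocks of coordinates. Let $b(x)$ have the entries $1/(2\sqrt{x_i})$. For $k\le2T$ set

$$g_k=-C_*^2h^2k,\qquad p^k=-s^k-b(x^{k+1})+b(x^k).$$

As $b$ is $\frac1{32}$-Lipschitz on the box, $h/2\le\|p^k\|\le2C_*h$. So (4.3) holds with an absolute $M$. Let $g$ be the extension, and put $f(x)=\sum_if_0(x_i)+g(x)$, with $f_0$ from Lemma 4.1 for $\ell=1$ and the interval $[4,6]$. This instance satisfies (1.2) with absolute constants.

We have $x^k-\nabla f(x^k)=x^{k+1}+b(x^{k+1})$. This vector is positive, so any minimizer in (1.4) at $x^k$ with $\lambda=1$ is nonnegative. By (4.1) it equals $x^{k+1}$. The step is accepted, since $F(x^k)-F(x^{k+1})=C_*^2h^2\ge\gamma\|s^k\|^2$ for $k<2T$. Furthermore,

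$$\nabla f(x^{k+1})-\nabla f(x^k)=s^k-\big(s^{k+1}+b(x^{k+2})-b(x^{k+1})\big),$$

and the bracket is orthogonal to $s^k$. The quotient (4.2) is therefore again $1$. By induction, BBIHTA generates $x^0,\dots,x^{2T}$.

For $k\le T$, (2.1) and $\nabla F(x^k)=p^k$ give $\|\Psi(x^k)\|\ge2h$. Also $F(x^k)-F(x^{2T})\ge1/3$. It remains to take the largest $T$ with $2h>\varepsilon$. □

## 5 A Lower Bound for All Algorithms

By Theorem 4.1 it suffices to bound $P_d$ from below. We need hard functions with a bounded level set, and we construct them recursively. Each level of the recursion adds one variable and forces the algorithm to solve $q^2$ problems of the previous level in succession, while the gradient bound loses only a factor of order $q$.

Fix integers $m\ge1$ and $q\ge3$, and let $N=q^2$. We identify $R^m$ with the span of the first $m$ coordinates and write $\pi$ for the projection onto it. The symbol $\lesssim$ hides an absolute constant. All functions below are $C^1$ and piecewise polynomial, and second derivatives are understood almost everywhere.

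Let $\theta(t)$ equal $1$ for $t\le0$, $1-3t^2+2t^3$ on $[0,1]$, and $0$ for $t\ge1$. Then $|\theta'|\le3/2$, and $|\theta'|\ge1$ wherever $\theta\in[\frac14,\frac34]$. Put $\mu(t)=\frac16\theta((t+1)/63)$, so that $|\mu'|\gtrsim1$ on $[0,61]$.

**Definition 5.1** Let $\mathcal U$ be a nonempty set of functions $u:R^D\to R$, $D\ge m$, each with a marked point $e(u)\in R^m$ of norm at most $1/60$. We call $\mathcal U$ an *$(\eta,\Lambda)$-family* if there are functions $w,\varphi$, common to all $u\in\mathcal U$, such that

(a) $u(x)\ge62$ for $\|x\|\ge1$, $\ \theta(u-60)=w$, and $\theta(u)=\varphi(\cdot-e(u))$;

(b) $w(0)=1$, $\ x^T\nabla w(x)\le0$, and $\varphi(x)=0$ for $\|\pi x\|\ge1/(60q)$;

(c) $\|\nabla u\|\ge\eta$ wherever $0\le u\le61$;

(d) $\|\nabla^2w\|\le C_1q^2$, $\ \|\nabla^2\varphi\|\le C_2q^4$, and $\|\nabla^2(\mu\circ u)\|\le\Lambda$.

The absolute constants $C_1,C_2$ are fixed in the proof of Lemma 5.1. A function with values in $[0,1]$ and Hessian norm at most $M$ has gradient norm at most $\sqrt{2M}$. Hence

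$$\|\nabla w\|\lesssim q,\qquad\|\nabla\varphi\|\lesssim q^2,\qquad\|\nabla(\mu\circ u)\|^2\lesssim\Lambda.\tag{5.1}$$

By (c), each of $w,\varphi$ has gradient norm at least $\eta$ wherever its value lies in $[\frac14,\frac34]$.

We now describe one level of the recursion. Fix $\bar u\in\mathcal U$, with marked point $\bar e$. Choose $u_1,\dots,u_N\in\mathcal U$, with marked points $e_i$, and centers $c_1=0$ and $c_2,\dots,c_{N+1}\in R^m$ of norm at most $q$.

Let $V\ge0$ be the $C^1$ function that is symmetric about $24N+1$, equals $(z+2)_+^2$ for $z\le-1$ and $2z+3$ on $[-1,24N]$, and has $V'(z)=2(24N+1-z)$ on $[24N,24N+1]$. For $u\in\mathcal U$ and $\sigma\in[0,3]$ put

$$B_u(x,\sigma,z)=V(z)\big[\beta(\sigma)\theta(u(x)-60)+(1-\beta(\sigma))\theta(u(x))\big]+\alpha(\sigma)\mu(u(x)),$$

where $\beta(\sigma)=\theta(\sigma-1)$ and $\alpha(\sigma)=\theta(|\sigma-\frac32|-\frac12)$. Thus $B_u$ passes from the wide profile $Vw$ at $\sigma=0$ to the narrow profile $V\varphi(\cdot-e(u))$ at $\sigma=3$, and $\alpha=1$ on $[1,2]$.

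For $1\le i\le N$, $z_i=2N+7(i-1)$ and $\sigma=z-z_i\in[0,7]$, define

$$W(x,z)=\begin{cases}B_{u_i}(x-c_i,\sigma,z),&0\le\sigma\le3,\\V(z)\varphi(x-\gamma_i(\sigma)),&3\le\sigma\le4,\\B_{\bar u}(x-c_{i+1},7-\sigma,z),&4\le\sigma\le7,\end{cases}$$

where

$$\gamma_i(\sigma)=\theta(\sigma-3)(c_i+e_i)+(1-\theta(\sigma-3))(c_{i+1}+\bar e).$$

Set $W=V(z)w(x)$ for $z\le2N$ and $W=V(z)w(x-c_{N+1})$ for $z\ge9N$. By (a) the pieces join to a nonnegative $C^1$ function. Finally let

$$t=\big(\tfrac14\|x\|^2-z+\tfrac12\big)_+,\qquad A=z+t^2,\qquad\Phi=A-W,$$

$$u^+(x,z)=11+\frac{\Phi(60qx,60Nz)}N,\qquad e(u^+)=\frac{c_{N+1}}{60q}.\tag{5.2}$$

The function $A$ is convex with minimum $A(0,0)=1/4$. For every choice of the $u_i$ and $c_i$ we have $u^+(0)=11-11/(4N)\in(10,11)$.

**Lemma 5.1** *If $\mathcal U$ is an $(\eta,\Lambda)$-family with $\eta\le1/q$, then the functions (5.2) form a $(c\eta/q,\ C(\Lambda+q^{10}))$-family on $R^{D+1}$, with absolute constants $0<c\le1\le C$.*

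*Proof* *Properties (a) and (b).* If $\varphi(v)\ne0$, then $\|e_i+v\|<1$ and $\|\bar e+v\|<1$. Therefore $W\ne0$ implies $\|x\|<q+1$ and $-2<z<48N+4$, and even $\|x\|<1$ if $z\le2N$. For $z\ge2N$ and $\|x\|<q+1$ we have $t=0$. It follows that $A<49N$ wherever $W\ne0$.

Consequently $w^+=\theta(u^+-60)$ is unchanged if $\Phi$ is replaced by $A$ in (5.2). So $w^+$ is common to the family, and the convexity of $A$ gives its properties in (b). Also $\{\Phi<51N\}=\{A<51N\}$. Since $A\ge z$, and $A\ge z^2$ for $z<0$, on this set we obtain successively

$$-8q\le z\le51N,\qquad t\le8q,\qquad\|x\|\le16q.\tag{5.3}$$

As $16^2+51^2<60^2$, the set $\{u^+<62\}$ lies in the open unit ball.

For $z\le9N$ we have $\Phi\ge-9N-4>-10N$. Hence

$$\{\Phi<-10N\}=\{z>9N,\ z-V(z)w(x-c_{N+1})<-10N\}.$$

On this set $\|x-c_{N+1}\|<1$ and $\Phi=z-V(z)w(x-c_{N+1})$. Thus $\theta(u^+)=\varphi^+(\cdot-e(u^+))$ for a common function $\varphi^+$ satisfying (b).

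*Property (c).* Since $\|\nabla u^+\|\ge\|\nabla\Phi\|/q$, it suffices to show $\|\nabla\Phi\|\gtrsim\eta$ wherever $\Phi\ge-11N$. We distinguish four cases.

Case 1: $z\le2N$ or $\|x\|\ge q+1$. Here

$$\Phi_z=1-2t-V'w(x),\qquad\Phi_x=tx-V\nabla w(x).$$

By (b), the two terms $tx$ and $-V\nabla w$ have a nonnegative inner product. If $z\le-1$, then $t\ge3/2$ and $\Phi_z\le-2$. Let $z>-1$. If $w\ge\frac14$, then $\|x\|<1$, so $z\le2N$, $V\ge1$ and $V'=2$. In that case either $w\le\frac34$ and $\|\Phi_x\|\ge\eta$, or $\Phi_z\le-\frac12$. If $w<\frac14$, then $\|x\|\gtrsim1/q$ by (5.1). In that case either $t\le\frac18$ and $\Phi_z\ge\frac14$, or $\|\Phi_x\|\ge\|x\|/8\gtrsim\eta$.

In the remaining cases $z>2N$ and $\|x\|<q+1$, so $A=z$.

Case 2: $W$ is given by some $B_u$. The three terms of $\Phi_x$ are nonnegative multiples of $\nabla u$. Moreover $V\ge1$, $V'=2$ and $|\alpha'\mu|\le\frac14$. If $u<0$ then $\Phi_z\le-\frac34$, and if $u>61$ then $\Phi_z\ge\frac34$. Let $0\le u\le61$. If the second argument of $B_u$ lies in $[1,2]$, then $\|\Phi_x\|\ge|\mu'(u)|\eta\gtrsim\eta$. Otherwise $\beta$ is locally $0$ or $1$, and the square bracket in $B_u$ is a value $\omega$ of $w$ or $\varphi$. Then either $\omega\in[\frac14,\frac34]$ and $\|\Phi_x\|\ge\eta$, or $|\Phi_z|\ge|1-2\omega|-\frac14\ge\frac14$.

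Case 3: $W=V\omega$ with $\omega=\varphi(x-\gamma_i)$. Here $\Phi_z=1-2\omega-\Phi_x^T\gamma_i'$ and $\|\gamma_i'\|\le4q$. Either $\omega\in[\frac14,\frac34]$ and $\|\Phi_x\|\ge\eta$, or $|\Phi_z|+4q\|\Phi_x\|\ge\frac12$.

Case 4: $z\ge9N$. With $\omega=w(x-c_{N+1})$ we have $\Phi_z=1-V'\omega$. This is at least $\frac12$ if $z\ge24N+1$ or $\omega\le\frac14$. Suppose neither holds. If $\omega\le\frac34$, then $\|\Phi_x\|\ge\eta$. If $\omega>\frac34$ and $z\le24N$, then $\Phi_z\le-\frac12$. At the remaining points, $\Phi\le24N+1-\frac34(48N+3)<-11N$.

*Property (d).* For a function $P(x,z)$ write

$$[P]=\|P_{xx}\|+q\|P_{xz}\|+q^2|P_{zz}|+q^{-2}\|P_x\|^2+P_z^2.$$

Note that $[P_1+P_2]\le2[P_1]+2[P_2]$. The functions $\theta(u^+-60)$, $\theta(u^+)$ and $\mu(u^+)$ vanish outside the rescaled region (5.3). By the chain rule their Hessians are $\lesssim[\Phi]$ inside it.

On (5.3) we have $\|A_x\|,\|A_{xx}\|\lesssim q^2$, $\ |A_z|,\|A_{xz}\|\lesssim q$ and $|A_{zz}|\le2$. So $[A]\lesssim q^2$. As $w^+$ depends on $A$ alone, this fixes $C_1$ independently of $\mathcal U$. Next, $V\lesssim q^2$, $|V'|,|V''|\le2$ and (5.1) give $[z-Vw(x-c_{N+1})]\lesssim q^4$, with a constant depending only on $C_1$. This fixes $C_2$.

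The terms $\alpha\,\mu(u)$ of $W$ satisfy $[\alpha\,\mu(u)]\lesssim\Lambda+q^2$ by (5.1). Every other term of $W$ has the form $P=k(z)\psi(x-\gamma(z))$, where $\psi\in\{w,\varphi\}$, $\ |k|,|k'|,|k''|\lesssim q^2$ and $\|\gamma'\|,\|\gamma''\|\lesssim q$. Then $P_x,P_z,P_{xx},P_{xz},P_{zz}$ are $\lesssim q^4,q^5,q^6,q^7,q^8$ respectively, so $[P]\lesssim q^{10}$. Hence $[\Phi]\lesssim\Lambda+q^{10}$. □

We next quantify how little one evaluation reveals. Call a random member $u$ of a family *$T$-hidden* if it is a function of independent random seeds $\xi_1,\dots,\xi_T$ with the following two properties.

* The point $e(u)$ depends only on $\xi_T$ and is uniform in the ball of radius $1/60$ in $R^m$.
* For each $j\le T$ there is a prediction $O_j(x)$, determined by $x$ and $\xi_1,\dots,\xi_j$, such that for every $x$ and all values of $\xi_1,\dots,\xi_{j-1}$,

$${\rm Prob}\big\{O_j(x)\ne(u(x),\nabla u(x))\ \big|\ \xi_1,\dots,\xi_{j-1}\big\}\le(2/q)^m.\tag{5.4}$$

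**Lemma 5.2** *Let $u_1,\dots,u_N$ be $T$-hidden, let $c_2,\dots,c_{N+1}$ be uniform in the ball of radius $q$ in $R^m$, and let all seeds and centers be independent. Then $u^+$ is $NT$-hidden.*

*Proof* List the seeds of $u_1,\dots,u_N$ in order, and attach $c_{i+1}$ to the last seed of $u_i$. The first property follows from (5.2).

Condition on all seeds that precede the $j$th seed of $u_i$. This fixes $u_1,\dots,u_{i-1}$ and $c_1,\dots,c_i$. The points $e_l$ and $c_{l+1}$ with $l\ge i$ remain independent and uniform. It suffices to predict $(\Phi,\nabla\Phi)$ at a given point $(x,z)$.

For $z\le z_i$ the answer is already determined. For $z_i<z\le z_i+3$ it is a known function of the value and gradient of $u_i$ at $x-c_i$, and we use the $j$th prediction for $u_i$.

For $z>z_i+3$ we predict $(A,\nabla A)$. Since $W\ge0$ is $C^1$, this is correct unless $W(x,z)>0$. That event requires one of two inequalities, for an index $l\ge i$; the inequality and the index are determined by $z$. The first is $\|\pi x-c_{l+1}\|<1$, which has probability at most $q^{-m}$. The second is $\|\pi x-\gamma_l(\sigma)\|<1/(60q)$. In $\gamma_l(\sigma)$, one of $e_l$ and $c_{l+1}$ has coefficient at least $1/2$. Given the other terms, this point must lie in a ball of radius $2/(60q)$, which has probability at most $(2/q)^m$. □

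**Proposition 5.1** *For each $k\ge5$ there is $c_k>0$ such that $P_k(\varepsilon)\ge c_k\varepsilon^{-2+72/(k+32)}$ for all sufficiently small $\varepsilon$.*

*Proof* Let $K=\lfloor(k+1)/3\rfloor\ge2$ and $m=2K-1$. The single function $7200q^2\|x\|^2-1$ on $R^m$, with marked point $0$, is a $(1/q,Cq^2)$-family, provided $C_1$ and $C_2$ were chosen large enough.

Apply (5.2) to it with uniform random centers. Taking all centers as one seed and the exact answer as prediction, we obtain a $1$-hidden function. Now apply Lemmas 5.1 and 5.2 a further $K-1$ times. The result is a $T$-hidden member $u$ of an $(\eta,\Lambda)$-family in $m+K\le k$ variables, where

$$T=q^{2K-2},\qquad\eta/\Lambda\ge c'_Kq^{-K-11},$$

and $c'_K>0$ depends only on $K$.

Put $g=(\mu(u(0))-\mu\circ u)/\Lambda$, and recall that $u(0)\in(10,11)$ is a known constant. Then $\{g\le0\}=\{u\le u(0)\}$ lies in the unit ball, so $g\in\mathcal G_k$. By (c), $\|\nabla g\|\gtrsim\eta/\Lambda$ wherever $0\le u\le u(0)$. Thus there is $c''_K>0$ such that, for $\varepsilon<c''_Kq^{-K-11}$, every solution $y$ has $u(y)<0$. By (a) and (b) this forces

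$$\|\pi y-e(u)\|<1/(60q).\tag{5.5}$$

Consider an algorithm that makes $T-1$ evaluations, and fix its internal randomness. Simulate it by answering its $j$th query with the prediction $O_j$. The $j$th simulated query depends only on $\xi_1,\dots,\xi_{j-1}$. By (5.4), the true and simulated runs differ with probability at most $(T-1)(2/q)^m$. The simulated output is independent of $\xi_T$, so it satisfies (5.5) with probability at most $q^{-m}$.

The success probability, averaged over $u$, is therefore at most $T(2/q)^m=2^m/q$. This is below $1/2$ for large $q$, and then $P_k(\varepsilon)\ge T$. Taking the largest $q$ with $\varepsilon<c''_Kq^{-K-11}$ gives the exponent

$$\frac{2K-2}{K+11}=2-\frac{24}{K+11}\ge2-\frac{72}{k+32}.\qquad\square$$

**Theorem 5.1** *Let $d$ in (1.5) be at least $6$. There are $c,C>0$, depending only on $L_f,\rho,\Delta$, such that for all sufficiently small $\varepsilon$,*

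$$c\,\varepsilon^{-2+72/(d+31)}\le Q(\varepsilon)\le C\,\varepsilon^{-2+4/(d+1)}.$$

*The upper bound is achieved by a deterministic algorithm, and the lower bound holds for randomized algorithms.*

*Proof* The upper bound is Theorem 3.1. For the lower bound, apply Theorem 4.1(ii) and Proposition 5.1 with $k=d-1$. □

## 6 Final Remarks

For fixed $L_f$, $\rho$ and $\Delta$, the order $\varepsilon^{-2}$ is never optimal for problem (1.3), however large $n$ is. Apart from the threshold values of $\kappa$, the problem has the complexity of a smooth problem in $\lfloor8\kappa/9\rfloor$ variables, and its optimal exponent is $2-\Theta(1/\kappa)$ as $\kappa\to\infty$.

These are worst-case results for $\varepsilon\to0$. The constant in Theorem 3.1 can be large, and it grows as $\kappa$ approaches a multiple of $9/8$ from below. For large $d$ the gain appears only at very small tolerances, and we make no claim that RHTA is faster than BBIHTA in practice. We have not determined the exact exponent. By Theorem 4.1, any sharper estimate of $P_d$ carries over to the $L_{1/2}$ regularized problem.
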